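# How fast does the logistic Stein process become Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allison, Ebner and Smuts (2021) test fit to the logistic family with the squared norm of a Stein-type empirical process, and prove that under the null hypothesis this process converges weakly in a weighted $L^2$-space. We determine the exact speed of this convergence. The quadratic Wasserstein distance between the process and its Gaussian limit is asymptotically equal to $(c_\omega\log n/n)^{1/2}$. The positive constant $c_\omega$ is given by a variational formula in the weight function, and it is the same for maximum-likelihood estimators, moment estimators and known parameters. The bounded Lipschitz distance has the same order, so the classical rate $n^{-1/2}$ fails even in a metric of weak convergence.

*MSC 2020 subject classifications.* Primary 62G10, 60F17; Secondary 60B12.

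*Key words and phrases.* Goodness-of-fit; logistic distribution; Stein's method; Wasserstein distance; estimated parameters.

## 1 Introduction

The logistic law arose as a growth curve and is now a standard model in regression and survival analysis, see Balakrishnan (1992). Tests of fit for it have been built on the empirical distribution function (Stephens, 1979) and on empirical transforms (Meintanis, 2004). Allison et al. (2021) derived a test from a Stein characterisation. Their main asymptotic result, Theorem 2.1, is the weak convergence of the underlying process under the null hypothesis. Brück et al. (2025) later found the null limit of kernel Stein statistics for general parametric families. Neither result gives a rate.

Upper bounds for related processes follow from the approximation of Komlós et al. (1975), whose error has order $n^{-1/2}\log n$. See Burke et al. (1979) for estimated parameters and Csörgő (1981) for the empirical characteristic function. For sums of real random variables, Rio (2011) found the exact constant in the $n^{-1/2}$ Wasserstein rate, and Bonis (2024) proved a corresponding upper bound in fixed dimension. Bounds that extend to Hilbert spaces are given by Fang et al. (2026) and, coordinatewise, by Ruan (2026). To our knowledge, even the order of the distance between the process of Allison et al. and its limit has been unknown. In this paper we find both the order and the constant.

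To be precise, let $F(x)=(1+e^{-x})^{-1}$, and let $P$ be the standard logistic law, with density $p=F(1-F)=e^{-x}F^2$. By affine invariance we may take $X_1,X_2,\dots$ iid. with law $P$. Given estimators $\widehat\mu_n,\widehat\sigma_n$ of location and scale, put
$$
\Phi(x)(t)=\big(it-\tanh(x/2)\big)e^{itx},\qquad Z_n=\frac1{\sqrt n}\sum_{j=1}^n\Phi\Big(\frac{X_j-\widehat\mu_n}{\widehat\sigma_n}\Big).
$$
For a symmetric weight $\omega$, let $\mathbb H$ be the real Hilbert space of functions with $u(-t)=\overline{u(t)}$ and $\|u\|^2=\int|u|^2\omega\,dt<\infty$. The test statistic is $T_n=\|Z_n\|^2$. The isometry $u\mapsto\operatorname{Re}u-\operatorname{Im}u$ turns $Z_n$ into the real process of Allison et al., whose theorem states that $Z_n$ converges weakly to a centred Gaussian element $Z$ of $\mathbb H$.

Write $P_n$ for the empirical measure and $Pf=\int f\,dP$. We use the following quantitative versions of their assumptions.

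**(W)** There are $b,c,C>0$ with $ce^{-bt^2}\le\omega(t)\le C(1+|t|)^{-8}$.

**(E)** There is a $C^1$ function $\psi=(\psi_1,\psi_2)$ with $P\psi=0$, and there are events $E_n$ with $\mathbb P(E_n^c)=O(n^{-2})$, such that
$$
\mathbb E\big[1_{E_n}|(\widehat\mu_n,\widehat\sigma_n-1)-P_n\psi|^2\big]=O(n^{-2}).
$$
Moreover, there are polynomials $q_j^\pm$, of degree at most $\nu$ say, such that $\psi_j-q_j^\pm$ and its derivative are $O(e^{-|x|/2})$ as $x\to\pm\infty$.

These conditions cover the weights $\omega_a(t)=e^{-at^2}$ and both types of estimator used by Allison et al., see Appendix A. Known parameters correspond to $\psi=0$.

Put $w(t)=(1+t^2)\omega(t)$. Let $\mathcal D$ consist of the smooth real functions which, with all their derivatives, decay faster than every exponential. Write $\hat f(z)=\int e^{izy}f(y)\,dy$ and
$$
\mathcal D_\omega=\Big\{f\in\mathcal D:\int|\hat f(t+i/2)|^2\,w(t)^{-1}dt<\infty\Big\}.
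$$
Let $\mathcal S$ be the real linear space of finite sums
$$
H(t,s)=\sum_l\hat f^l(t+i/2)\,\hat f^l(s)\,\hat f^l(-s-t),\qquad f^l\in\mathcal D_\omega,\tag{1}
$$
and define
$$
c_\omega=\frac1{18\pi}\,\sup_{0\ne H\in\mathcal S}\ \frac{\big|\iint H(t,s)\,dt\,ds\big|^2}{\iint|H(t,s)|^2\,w(t)^{-1}\,dt\,ds}.\tag{2}
$$
Denote by $W_q(Z_n,Z)$ the infimum of $(\mathbb E\|Z_n-Z\|^q)^{1/q}$ over all couplings. Denote by $d_{BL}(Z_n,Z)$ the supremum of $|\mathbb E\varphi(Z_n)-\mathbb E\varphi(Z)|$ over all 1-Lipschitz $\varphi:\mathbb H\to[-1,1]$. The theorem of Allison et al. says that $d_{BL}(Z_n,Z)\to0$.

**Theorem 1.1.** *Under (W) and (E) we have $0<c_\omega<\infty$ and*
$$
\lim_{n\to\infty}\frac n{\log n}\,W_2^2(Z_n,Z)=c_\omega .
$$
*Furthermore, $d_{BL}(Z_n,Z)$ and $W_1(Z_n,Z)$ are of exact order $\sqrt{\log n/n}$.*

The logarithm comes from the tails. Within distance about $\log n$ of the origin, the skewness of the observations in each unit interval forces a displacement of order $n^{-1/2}$, and distant intervals give nearly orthogonal displacements.

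Our upper bound follows the Gaussian interpolation method of Otto and Villani (2000), combined with Stein kernels as in Ledoux et al. (2015). Bonis (2024) extracted the third-moment term along this interpolation in finite dimension. The functional $\int F(1-F)/p$, which is behind the logarithm, plays a related role for empirical measures in Bobkov and Ledoux (2019).

Section 2 proves the upper bound and Section 3 the matching lower bounds. Section 4 treats the Gaussian weights, and Section 5 lists open questions.

## 2 Rate of convergence under the null hypothesis

Let $\alpha_n=\sqrt n(P_n-P)$, and let $G$ be an independent $P$-Brownian bridge. Both act on real or $\mathbb H$-valued functions. We write $\|\cdot\|_q$ for the $L^q$-norm over $\mathbb P$, $P$ or $P\otimes P$, and $[\xi]=\xi-\mathbb E\xi$ for a centred random variable. By (W), the functions $w,\Phi,\Phi',\Phi''$ are bounded. Put
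$$
\Psi=\Phi+\psi_1\gamma_1+\psi_2\gamma_2,\qquad\gamma_1=-\mathbb E\,\Phi'(X_1),\quad\gamma_2=-\mathbb E\,X_1\Phi'(X_1).
$$
Then $P\Psi=0$. Appendix A shows that
$$
\|Z_n-\alpha_n(\Psi)\|_2=O(n^{-1/2}).\tag{3}
$$
Hence $Z$ has the law of $G(\Psi)$, and it suffices to study the helping process $\alpha_n(\Psi)$.

Fix $\varepsilon\in(0,1/4)$ and put
$$
\ell=\log n,\qquad J=[\varepsilon\ell,(1-\varepsilon)\ell],\qquad I=J\cup(-J),\qquad\delta_x=e^{|x|/2}/\sqrt n .
$$
A quantity is *negligible* if it is $O(n^{-\eta})$ for some $\eta>0$, uniformly in $x\in I$. Both $\delta_x$ and $e^{-|x|}$ are negligible. Constants $C$ and $O$-terms may depend on $\varepsilon$ and on fixed test functions. Constants $C_0$ depend only on $\omega$ and $\psi$.

For $x>0$, $f\in\mathcal D$ and $u\in\mathbb H$, define
$$
f_x(y)=e^{y/2}f(y-x),\quad f_{-x}(y)=f_x(-y),\qquad U_xu(t)=e^{itx}u(t),\quad U_{-x}=\iota U_x,
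$$
where $\iota u(t)=-u(-t)$. Since $\Phi(-y)=\iota\Phi(y)$, estimates for $-J$ follow from those for $J$ by reflection. From $p(y)\le e^{-y}$ we get
$$
P|f_x|^q\le Ce^{(q/2-1)|x|},\qquad q\ge1.\tag{4}
$$
By Rosenthal's inequality, every moment of $\alpha_n(f_x)$ and $G(f_x)$ is bounded uniformly in $n$ and $x\in I$.

### 2.1 Quadratic forms

Let $\mathcal K$ be the real Hilbert space of functions with $\theta(-t,-s)=\overline{\theta(t,s)}$ and
$$
\|\theta\|_w^2=\iint|\theta(t,s)|^2w(t)\,dt\,ds<\infty .
$$
The norm $\|\cdot\|_{1/w}$ is defined in the same way. For $\theta\in\mathcal K$, define $k_\theta\in L^2(\mathbb R;\mathbb H)$ by $\int e^{isy}k_\theta(y)(t)\,dy=(it-1)\theta(t,s)$, and set
$$
K_\theta(y,z)=1_I(z)\,\frac{U_zk_\theta\big(\operatorname{sgn}(z)(y-z)\big)}{\sqrt{p(y)p(z)}} .
$$
Plancherel's theorem gives
$$
\|K_\theta\|_2^2=\frac{|I|}{2\pi}\|\theta\|_w^2 .\tag{5}
$$

Let $M=m_1\alpha_n+m_2G$ and $M'=m_1'\alpha_n+m_2'G$, where both coefficient vectors have unit length. For finitely many $g^l,h^l\in\mathcal D$ and $b_x^l\in\mathbb H$, consider
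$$
K(y,z)=\sum_l\int_Ib^l_x\,g^l_x(y)h^l_x(z)\,dx,\qquad Q(K;M,M')=\sum_l\int_Ib^l_x\,\big[M(g^l_x)M'(h^l_x)\big]\,dx.\tag{6}
$$
The formula $Q(K;G,\alpha_n)=\alpha_n\big(z\mapsto G(K(\cdot,z))\big)$ extends this definition, for the pair $(G,\alpha_n)$, to all square integrable kernels. By independence,
$$
\|Q(K;G,\alpha_n)\|_2\le\|K\|_2 .\tag{7}
$$

**Lemma 2.1.** *In (6), suppose that $b_x^l-U_xu^l$ is negligible, where $u^l(t)=(it-1)v^l(t)$ belongs to $\mathbb H$. Put $\theta(t,s)=\sum_lv^l(t)\hat g^l(s)\hat h^l(-s-t)$. Then*
$$
\|K-K_\theta\|_2=O(1),\qquad\|Q(K;M,M)\|_2\le\sqrt{|I|/\pi}\,\|\theta\|_w+O(1).
$$

*Proof.* For the first claim, consider one summand and the integral over $J$. We have $\sqrt p\,g_x=Fg(\cdot-x)=g(\cdot-x)+O(e^{-x})$ in $L^2(dy)$, and likewise for $h$. Up to a negligible error, the kernel multiplied by $\sqrt{p(y)p(z)}$ is therefore
$$
\int_JU_xu\;g(y-x)h(z-x)\,dx .
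$$
Taking Fourier transforms in $y$ shows that the same integral over $\mathbb R$ equals $U_zk_\theta(y-z)$. For fixed $z$, the integral over $J$ thus differs from $1_J(z)U_zk_\theta(y-z)$ in $L^2(dy)$ by at most
$$
C\int_{|\xi|\ge\operatorname{dist}(z,\partial J)}|h(\xi)|\,d\xi .
$$
This function of $z$ is bounded in $L^2(dz)$, which proves the first claim.

For $M=G$, Wick's formula gives $\|Q(K;G,G)\|_2^2\le2\|K\|_2^2$, since centring and symmetrising a kernel do not increase its norm. For general $M$, the covariances of the products in (6) differ from the Gaussian ones by fourth cumulants. By (4) and Hölder's inequality, these are $O(n^{-\varepsilon})$. Now use (5). ∎

For a tensor $B=\sum_lf^l\otimes g^l\otimes h^l$ in the algebraic tensor product $\mathcal D^{\otimes3}$, put
$$
\widehat B(t,s)=\sum_l\hat f^l(t+i/2)\,\hat g^l(s)\,\hat h^l(-s-t).
$$
Call a tensor *null* if its symmetrisation over the three factors vanishes. Define
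$$
\theta_0(t,s)=\frac{it}{1/2-is},\qquad d_\omega=\inf\big\{\|\theta_0+\widehat N\|_w:\ N\in\mathcal D^{\otimes3}\text{ null}\big\}.
$$
Then $d_\omega^2\le\|\theta_0\|_w^2=2\pi\int t^2w\,dt<\infty$. Let $\mathcal D_0$ consist of those $f\in\mathcal D$ with $\int y^ke^{-y/2}f(y)\,dy=0$ for $0\le k\le\nu$.

**Lemma 2.2.** *There are $B,N\in\mathcal D_0^{\otimes3}$, with $N$ null, such that $\|\widehat B-\theta_0\|_w<\varepsilon$ and $\|\widehat B+\widehat N\|_w<d_\omega+2\varepsilon$.*

*Proof.* Every translate of $\exp(-t^2-s^2-(s+t)^2)$ is a complex combination of functions $\widehat B$. If $\theta\in\mathcal K$ is orthogonal to all $\widehat B$, then the convolution of $w\bar\theta\in L^2(\mathbb R^2)$ with this Gaussian vanishes, so $\theta=0$. Hence the $\widehat B$ are dense in $\mathcal K$, and suitable tensors exist in $\mathcal D^{\otimes3}$.

Now apply to every factor of these tensors the Fourier multiplier
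$$
\Big(1-\int_{-1}^0e^{i\lambda y(z-i/2)}dy\Big)^{\nu+1}.
$$
It acts by convolution with a real measure of compact support and vanishes to order $\nu+1$ at $i/2$. It therefore maps $\mathcal D$ into $\mathcal D_0$, and it preserves null tensors. On the lines $\operatorname{Im}z\in\{0,1/2\}$ it is bounded by $2^{\nu+1}$ and tends to 1 almost everywhere as $\lambda\to\infty$. Dominated convergence finishes the proof. ∎

### 2.2 Interpolation

Let $\Psi_n$ be obtained from $\Psi$ by clipping the argument at $\pm(1+\varepsilon)\ell$ and then centring. Then
$$
\|\Psi-\Psi_n\|_2=o(n^{-1/2}),\qquad\sup\|\Psi_n\|+\sup\|\Psi_n'\|\le C\ell^\nu.\tag{8}
$$
For $0\le r\le1$, put
$$
\bar r=\sqrt{1-r^2},\qquad A_r=r\alpha_n+\bar rG,\qquad S_r=A_r(\Psi_n).
$$
In this section $\varphi$ ranges over the smooth, compactly supported functions of finitely many coordinates of $\mathbb H$, and its derivatives are evaluated at $S_r$. A jointly measurable family of random elements $V_r$ is a *velocity* if
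$$
\frac d{dr}\mathbb E\varphi(S_r)=\mathbb E\langle\nabla\varphi,V_r\rangle\qquad\text{for all }\varphi\text{ and }0<r<1 .
$$
The laws of $S_r$ then solve the continuity equation with field $\mathbb E(V_r\mid S_r=\cdot)$. By Theorem 8.3.1 of Ambrosio et al. (2008), which holds in separable Hilbert spaces, every velocity satisfies
$$
W_2(S_0,S_1)\le\int_0^1\|V_r\|_2\,dr.\tag{9}
$$

We use two integration by parts formulas. Put $\beta(f)=P(f\Psi_n)$, and let $\partial_f$ be the derivative in direction $\beta(f)$. Conditionally on the sample,
$$
\mathbb E_G\,G(f)\varphi=\bar r\,\mathbb E_G\,\partial_f\varphi.\tag{10}
$$
Next, put
$$
\chi_z(y)=\frac{1\{y>z\}-1+F(z)}{p(z)},\qquad\tau f(z)=P(f\chi_z).
$$
Note that $P\chi_z^2=1/p(z)$. For $f\in L^2(P)$ and Lipschitz $v$, Fubini's theorem gives the classical covariance identity
$$
\operatorname{Cov}\big(f(X_1),v(X_1)\big)=P(v'\,\tau f).\tag{11}
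$$
Also, $\tau f(z)=\mathbb E(f(X_1)\mid X_1>z)-\mathbb E(f(X_1)\mid X_1\le z)$. By Hardy's inequality, $\tau$ is therefore bounded on $L^q(P)$ for $q>1$.

**Lemma 2.3.** *There is a kernel $K$ with $\|K-K_{\theta_0}\|_2\le C_0\sqrt{\varepsilon\ell}+O(1)$ such that*
$$
V_r=\frac r{\bar r\sqrt n}\,Q(K;G,\alpha_n)
$$
*is a velocity.*

*Proof.* We have $\frac d{dr}S_r=\alpha_n(\Psi_n)-(r/\bar r)G(\Psi_n)$. Apply (11) to each $X_j$ in the first term and (10) to the second. Since the covariance of $\Psi_n$ is $P(\tau\Psi_n\otimes\Psi_n')$ and $\tau\Psi_n(z)=\beta(\chi_z)$, this gives
$$
\frac d{dr}\mathbb E\varphi(S_r)=\frac r{\sqrt n}\,\mathbb E\,\alpha_n\Big(z\mapsto\nabla^2\varphi\big(\beta(\chi_z),\Psi_n'(z)\big)\Big).\tag{12}
$$

We use the symmetry of $\nabla^2\varphi$ to remove the contribution of the estimators. Choose a bounded $\rho$, supported in $[1/4,1/2]$, with $\int\xi^k\rho(\xi)\,d\xi=k$ for $0\le k\le\nu$. Put
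$$
\varrho_z(y)=\frac{\rho(y/z)}{z|z|\,p(y)}\qquad\text{for }1\le|z|\le(1+\varepsilon)\ell,
$$
and $\varrho_z=0$ otherwise. In this range, $\beta(\varrho_z)=z^{-1}\int\rho(\xi)\Psi(z\xi)\,d\xi$. Applied to a polynomial of degree at most $\nu$ in place of $\Psi$, this expression gives its derivative at $z$. Hence, by (E) and the boundedness of $\Phi$,
$$
\Psi_n'(z)-\beta(\varrho_z)=\Phi'(z)+O\big((1+|z|)^{-1}\big),\qquad|z|<(1+\varepsilon)\ell.\tag{13}
$$
In (12), split $\Psi_n'(z)$ into the left side of (13) and $\beta(\varrho_z)$. Apply (10) with $f=\chi_z$ to the first part and with $f=\varrho_z$ to the second. This yields the asserted velocity with
$$
K(y,z)=\chi_z(y)\big(\Psi_n'(z)-\beta(\varrho_z)\big)+\varrho_z(y)\,\beta(\chi_z).
$$

The last term has bounded norm, because $P\varrho_z^2\le Ce^{|z|/2}$ and $\|\beta(\chi_z)\|\le C(1+|z|)^\nu$. Since $p(z)P\chi_z^2=1$, the error in (13) also contributes $O(1)$. For the same reason, the part of $\chi_z(y)\Phi'(z)$ with $|z|<(1+\varepsilon)\ell$ and $z\notin I$ has norm at most $C_0\sqrt{\varepsilon\ell}$. Finally, for $z\in J$,
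$$
\sqrt{p(y)p(z)}\,\chi_z(y)=e^{-(y-z)/2}F(y)1\{y>z\}-e^{-z/2}\sqrt{p(y)}\,1\{y\le z\}.
$$
This equals $e^{-(y-z)/2}1\{y>z\}+O(e^{-z/2})$ in $L^2(dy)$, and $\Phi'(z)=it(it-1)e^{itz}+O(e^{-z})$ in $\mathbb H$. The leading terms give $K_{\theta_0}$. ∎

Lemma 2.3 already gives the upper bound of order $\sqrt{\log n/n}$. To reach the constant we change the velocity. For $B=\sum_lf^l\otimes g^l\otimes h^l\in\mathcal D_0^{\otimes3}$, let $K^B$ be the kernel (6) with $b_x^l=e^{|x|/2}\beta(f_x^l)$. For $x\in J$ and $f\in\mathcal D_0$,
$$
e^{x/2}P(f_x\Psi)=\int e^{-y/2}f(y)\,F(x+y)^2\,\Psi(x+y)\,dy .
$$
On the whole line, $F(y)^2\Psi(y)=(it-1)e^{ity}+\sum_jq_j^+(y)\gamma_j+O(e^{-y/2})$. The polynomials contribute nothing, since $f\in\mathcal D_0$. Together with (8), this shows that $e^{|x|/2}\beta(f_x)$ differs negligibly from $U_x\big((it-1)\hat f(t+i/2)\big)$. Thus Lemma 2.1 applies to $K^B$ with $\theta=\widehat B$.

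**Lemma 2.4.** *Put $c_M=m_1r+m_2\bar r$. There is a random element $R_r$, not depending on $\varphi$ and negligible in $L^2$ uniformly in $r\le1-\varepsilon$, such that*
$$
\mathbb E\big\langle\nabla\varphi,\,Q(K^B;M,M')-R_r\big\rangle=c_Mc_{M'}\sum_l\int_Ie^{|x|/2}\,\mathbb E\,\partial_{f^l_x}\partial_{g^l_x}\partial_{h^l_x}\varphi\,dx .
$$
*The right side is unchanged if a null tensor is added to $B$.*

*Proof.* Fix $l$ and $x$, and write $f,g,h$ for $f_x^l,g_x^l,h_x^l$. Integrate $M(g)$ by parts, using (11) in each $X_j$ and Gaussian integration by parts in $G$. With $P_n=P+n^{-1/2}\alpha_n$, this gives
$$
\begin{aligned}
\mathbb E\big([M(g)M'(h)]\,\partial_f\varphi\big)={}&c_M\,\mathbb E\big(M'(h)\,\partial_g\partial_f\varphi\big)+\frac{m_1m_1'}{\sqrt n}\,\mathbb E\big(\alpha_n(h'\tau g)\,\partial_f\varphi\big)\\
&+\frac{m_1r}{\sqrt n}\,\mathbb E\Big(M'(h)\big\langle\partial_f\nabla\varphi,\alpha_n(\Psi_n'\tau g)\big\rangle\Big).
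\end{aligned}
$$
In the same way,
$$
\mathbb E\big(M'(h)\,\partial_g\partial_f\varphi\big)=c_{M'}\,\mathbb E\,\partial_h\partial_g\partial_f\varphi+\frac{m_1'r}{\sqrt n}\,\mathbb E\big\langle\partial_g\partial_f\nabla\varphi,\alpha_n(\Psi_n'\tau h)\big\rangle .
$$
In the two terms containing $\Psi_n'$, remove $\partial_f$ and $\partial_g$ by Gaussian integration by parts. After multiplication by $e^{|x|/2}$, the three error terms add up to $\mathbb E\langle\nabla\varphi,R_{r,x}^l\rangle$, where
$$
\begin{aligned}
R^l_{r,x}=\delta_x\Big(&m_1m_1'\,\alpha_n(h'\tau g)\,\beta(f)+\frac{m_1r}{\bar r}\,[M'(h)G(f)]\,\alpha_n(\Psi_n'\tau g)\\
&+\frac{c_Mm_1'r}{\bar r^2}\,[G(f)G(g)]\,\alpha_n(\Psi_n'\tau h)\Big).
\end{aligned}
$$

The derivative $h'$ also satisfies (4), so $\|h'\tau g\|_2\le C\|h'\|_4\|g\|_4\le Ce^{|x|/2}$. By (4) and (8), $\|\beta(f)\|\le C\ell^\nu e^{-|x|/2}$ and
$$
\|\alpha_n(\Psi_n'\tau g)\|_4\le C\ell^\nu\big(\|g\|_2+n^{-1/4}\|g\|_4\big)\le C\ell^\nu .
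$$
The same bound holds with $h$ in place of $g$. The centred products have bounded fourth moments. Hence $\|R_{r,x}^l\|_2\le C\ell^\nu\delta_x$, and we take $R_r=\sum_l\int_IR_{r,x}^l\,dx$. The last assertion holds because directional derivatives commute. ∎

**Theorem 2.5.** *Under the standing assumptions,*
$$
\limsup_{n\to\infty}\frac n{\log n}W_2^2(Z_n,Z)\le\frac{2d_\omega^2}{9\pi}.
$$

*Proof.* Take $B,N$ from Lemma 2.2 and $K,V_r$ from Lemma 2.3. We have $c_G=\bar r$, $c_{\alpha_n}=r$ and $c_{A_r}=1$. Applying Lemma 2.4 twice, we still have a velocity if, for $r\le1-\varepsilon$, we replace $V_r$ by
$$
V_r'=\frac1{\sqrt n}\Big(\frac r{\bar r}\,Q(K-K^B;G,\alpha_n)+r^2\,Q(K^{B+N};A_r,A_r)+R_r'\Big)
$$
with a suitable negligible $R_r'$. By (5), (7), Lemma 2.1 and $|I|\le2\ell$,
$$
\sqrt{n/\ell}\;\|V_r'\|_2\le C_0\sqrt\varepsilon\,\frac r{\bar r}+r^2\sqrt{2/\pi}\,(d_\omega+2\varepsilon)+o(1),
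$$
uniformly in $r\le1-\varepsilon$. For $r>1-\varepsilon$ and large $n$, we use $\sqrt{n/\ell}\,\|V_r\|_2\le C_0r/\bar r$. Now (9) gives
$$
\limsup_{n\to\infty}\sqrt{n/\ell}\;W_2(S_0,S_1)\le\tfrac13\sqrt{2/\pi}\,d_\omega+C_0\sqrt\varepsilon .
$$
By (3) and (8), the same bound holds for $W_2(Z_n,Z)$. Let $\varepsilon\to0$. ∎

## 3 Optimality of the rate and of the constant

We first show that local averages of the sample can be read off from the process. For $f\in\mathcal D_\omega$, put
$$
g(y)=f(-y),\qquad u(t)=\frac{(it-1)\,\overline{\hat f(t+i/2)}}{2\pi w(t)},\qquad g_x^*(y)=e^{|x|/2}\langle U_xu,\Psi(y)\rangle.\tag{14}
$$
Then $u\in\mathbb H$ and $Pg_x^*=0$.

**Lemma 3.1.** *The difference $g_x^*-g_x$ is negligible in $L^q(P)$ for every $q<\infty$. Up to negligible errors,*
$$
P(g_x^*)^2=\int f^2\,dy,\qquad e^{-|x|/2}P(g_x^*)^3=\int e^{-y/2}f(y)^3\,dy .
$$

*Proof.* Let $x\in J$ and $\phi(y)=\int u(t)e^{-ity}\omega(t)\,dt$. Since $\overline{\hat f(t+i/2)}=\hat g(t-i/2)$, Fourier inversion gives $\phi'-\phi=e^{y/2}g$. As $\phi$ is bounded,
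$$
\phi(y)=-e^y\int_y^\infty e^{-\xi/2}g(\xi)\,d\xi .
$$
Thus $\phi,\phi',\phi''$ are all $O(\min(1,e^y))$. Now
$$
\langle U_xu,\Phi(y)\rangle=\phi'(y-x)-\tanh(y/2)\,\phi(y-x)=e^{-x/2}g_x(y)+2(1-F(y))\,\phi(y-x).
$$
The last term is $O(e^{-x})$, uniformly in $y$. The $y$-derivative of the middle expression is $O(\min(1,e^{y-x}))$, so $\langle U_xu,\gamma_j\rangle=O(x^2e^{-x})$. Hence
$$
|g_x^*-g_x|\le Cx^2e^{-x/2}(1+|\psi|).
$$
The moment formulas follow from this bound, (4) and $p=e^{-y}F^2$. ∎

For $H$ as in (1), Fourier inversion also gives
$$
\iint H\,dt\,ds=4\pi^2\sum_l\int e^{-y/2}f^l(y)^3\,dy.\tag{15}
$$

**Theorem 3.2.** *Under the standing assumptions, $\liminf_{n\to\infty}(n/\log n)\,W_2^2(Z_n,Z)\ge c_\omega$.*

*Proof.* Let $(S,Z)$ be an optimal coupling of the laws of $\alpha_n(\Psi)$ and $G(\Psi)$, and put $D=\sqrt n(S-Z)$. Then $\mathbb ED=0$, and $\|D\|_2=O(\sqrt\ell)$ by Theorem 2.5 and (3). With the notation (14), put
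$$
\xi_x=e^{|x|/2}\langle U_xu,S\rangle,\qquad\zeta_x=e^{|x|/2}\langle U_xu,Z\rangle .
$$
These have the laws of $\alpha_n(g_x^*)$ and $G(g_x^*)$, so all their moments are bounded. We have $\xi_x-\zeta_x=\delta_x\langle U_xu,D\rangle$ and
$$
\xi_x^3-\zeta_x^3=3(\xi_x-\zeta_x)\zeta_x^2+(\xi_x-\zeta_x)^2(\xi_x+2\zeta_x).
$$
By Hölder's inequality and $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$, the last term has expectation $O\big((\delta_x\sqrt\ell)^{4/3}\big)$. Moreover, $\mathbb E\zeta_x^3=0$ and $\mathbb E\xi_x^3=n^{-1/2}P(g_x^*)^3$. Dividing by $\delta_x$ and using Lemma 3.1 and $\mathbb ED=0$, we obtain
$$
\int e^{-y/2}f^3\,dy=3\,\mathbb E\big\langle D,\,[\zeta_x^2]\,U_xu\big\rangle+\text{negligible}.
$$

Fix $H\neq0$ as in (1). Sum this identity over its functions $f^l$ and integrate over $I$. By (15),
$$
\frac{|I|}{4\pi^2}\Big|\iint H\Big|\le3\,\|D\|_2\,\Big\|\sum_l\int_I[(\zeta_x^l)^2]\,U_xu^l\,dx\Big\|_2+o(1).
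$$
The last norm depends only on the law of $Z$, so we may take $\zeta_x^l=G(g_x^{l*})$. By Lemma 3.1 we may then replace $g_x^{l*}$ by $g_x^l$ at negligible cost. Lemma 2.1, with $\theta=\overline H/(2\pi w)$, bounds the norm by
$$
\sqrt{|I|/\pi}\;\frac{\|H\|_{1/w}}{2\pi}+O(1).
$$
Since $|I|=2(1-2\varepsilon)\ell$, it follows that
$$
\liminf_{n\to\infty}\frac{\|D\|_2^2}\ell\ge\frac{1-2\varepsilon}{18\pi}\,\frac{|\iint H|^2}{\|H\|_{1/w}^2}.
$$
Let $\varepsilon\to0$, take the supremum over $H$, and use (3). ∎

The two bounds meet by the following duality.

**Lemma 3.3.** *We have $2d_\omega^2/(9\pi)\le c_\omega$.*

*Proof.* We first show that
$$
\iint H\theta_0=\frac12\iint H,\qquad H\in\mathcal S.\tag{16}
$$
Consider one summand of (1). Put $v(y)=e^{-y/2}f(y)$ and $k(y)=\int_{-\infty}^ye^{\xi/2}f(\xi)\,d\xi$. Then $it\hat f(t+i/2)$ and $\hat f(s)/(1/2-is)$ are the transforms of $-v'$ and $e^{-y/2}k$. Hence
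$$
\iint H\theta_0=-4\pi^2\int v'vk\,dy=2\pi^2\int v^2k'\,dy=2\pi^2\int e^{-y/2}f^3\,dy,
$$
and (15) gives (16).

We may assume $d_\omega>0$. Let $\theta^*$ be the projection of $\theta_0$ onto the orthogonal complement of $\{\widehat N:N\text{ null}\}$ in $\mathcal K$, and put $H^*=w\,\overline{\theta^*}$. Then
$$
\|H^*\|_{1/w}=d_\omega,\qquad\iint H^*\theta_0=d_\omega^2,\qquad\iint H^*\widehat N=0\quad\text{for null }N.\tag{17}
$$
By linearity, the last identity extends to complex null tensors. It suffices to show that $H^*$ lies in the $\|\cdot\|_{1/w}$-closure of $\mathcal S$. Indeed, (16) and (17) then show that the supremum in (2) is at least $4d_\omega^2$.

Identify $(t,s)$ with the point $\zeta=(t+i/2,\,s,\,-s-t)$, and let $\Pi\subset\mathbb C^3$ be the plane of these points. For $\eta,\lambda>0$ and $z\in\mathbb C^3$, put
$$
H_\eta(\zeta)=H^*(\zeta)\,e^{-\eta\sum_j\zeta_j^4},\qquad\Gamma_\zeta(z)=\frac{\sqrt3\,\lambda}\pi\,e^{-\lambda\sum_j(z_j-\zeta_j)^2},\qquad H_{\eta,\lambda}(z)=\iint H_\eta(\zeta)\,\Gamma_\zeta(z)\,dt\,ds .
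$$
By dominated convergence, $\|H_\eta-H^*\|_{1/w}\to0$ as $\eta\to0$. Since $H^*\in L^2(\mathbb R^2)$, the function $H_\eta$ is integrable and square integrable against $e^{C|\zeta|^2}$ for every $C$.

On $\Pi$, the function $H_{\eta,\lambda}$ is the convolution of $H_\eta$ with a Gaussian approximate identity. In $L^2(e^{bt^2}dt\,ds)$, the translate of $H_\eta$ by $h\in\mathbb R^2$ depends continuously on $h$ and has norm $O(e^{b|h|^2})$. Minkowski's inequality and (W) therefore give $\|H_{\eta,\lambda}-H_\eta\|_{1/w}\to0$ as $\lambda\to\infty$.

For fixed $z$, the function $\zeta\mapsto\prod_j\exp(-\eta\zeta_j^4-\lambda(z_j-\zeta_j)^2)$ is the transform of a product of three functions in $\mathcal D+i\mathcal D$. Permuting the $z_j$ permutes these factors, and so changes the tensor by a null tensor. By (17), $H_{\eta,\lambda}$ is symmetric in $z$. We may thus replace $\Gamma_\zeta$ in its definition by the symmetrisation $\Gamma^{\rm sym}_\zeta$ in $z$.

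Let $\lambda\ge b$. Each factor of $\Gamma_\zeta$ is then the transform of a function in $\mathcal D_\omega+i\mathcal D_\omega$. By polarisation, the restriction of $\Gamma^{\rm sym}_\zeta$ to $\Pi$ lies in $\mathcal S+i\mathcal S$. By (W), its $\|\cdot\|_{1/w}$-norm is at most $C_\lambda e^{C_\lambda|\zeta|^2}$. Hence $H_{\eta,\lambda}$ is a convergent Bochner integral of elements of $\mathcal S+i\mathcal S$, and $H^*$ lies in the closure of that space. Finally, the contraction $H\mapsto\frac12\big(H(t,s)+\overline{H(-t,-s)}\big)$ fixes $H^*$ and maps $\mathcal S+i\mathcal S$ onto $\mathcal S$. ∎

*Proof of Theorem 1.1.* Theorems 2.5 and 3.2 and Lemma 3.3 give the limit, together with
$$
c_\omega=\frac{2d_\omega^2}{9\pi}<\infty.\tag{18}
$$
The normal density $f$ with $\hat f(z)=e^{-bz^2}$ belongs to $\mathcal D_\omega$, and $\kappa=\int e^{-y/2}f^3\,dy>0$. By (15), $c_\omega>0$.

Since $d_{BL}\le W_1\le W_2$, it remains to bound $d_{BL}$ from below. With this $f$ and the notation (14), define
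$$
\varphi_n(v)=\int_Je^{-x/2}\sin\big(e^{x/2}\langle U_xu,v\rangle\big)\,dx,\qquad v\in\mathbb H .
$$
Then $|\varphi_n|\le2$. Since $|u|^2\omega$ is bounded, Plancherel's theorem gives $\int_J\langle U_xu,v\rangle^2dx\le C\|v\|^2$. So $\varphi_n$ is $C\sqrt\ell$-Lipschitz. By symmetry, $\mathbb E\varphi_n(Z)=0$.

By Lemma 3.1 and (4), $P(g_x^*)^4\le Ce^x$. A Taylor expansion of the characteristic function therefore gives
$$
\mathbb E\,e^{i\alpha_n(g_x^*)}=\exp\Big(-\frac12P(g_x^*)^2-\frac i{6\sqrt n}P(g_x^*)^3+O(\delta_x^2)\Big).
$$
The imaginary part is $-\frac16\delta_x\big(\kappa e^{-\frac12\int f^2}+o(1)\big)$, uniformly in $x\in J$. Hence $|\mathbb E\varphi_n(\alpha_n(\Psi))|\ge c'\ell/\sqrt n$ for some $c'>0$ and all large $n$. By (3), replacing $\alpha_n(\Psi)$ by $Z_n$ costs $O(\sqrt{\ell/n})$. Dividing $\varphi_n$ by $C\sqrt\ell$ completes the proof. ∎

## 4 Application to the Gaussian weights

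In practice the test uses $\omega_a(t)=e^{-at^2}$, with statistic $T_{n,a}$, and Allison et al. recommend $a=3$. The supremum (2) and the infimum in (18) give bounds on the constant from both sides.

**Corollary 4.1.** *For every $a>0$,*
$$
\frac{2}{27a}\,e^{-a/6}\le c_{\omega_a}\le\frac{\sqrt\pi\,(2a+3)}{18\,a^{5/2}} .
$$
*In particular, $0.014<c_{\omega_3}<0.057$.*

*Proof.* For the lower bound, take the single function $\hat f(z)=e^{-az^2/2}$ in (1). Then $\iint H=2\pi e^{a/24}/(\sqrt3\,a)$ and $\|H\|_{1/w}^2\le\pi e^{a/4}/a$.

For the upper bound, put $\theta_1(t,s)=\theta_0(t,-s-t)$. Exchanging the last two factors of a tensor changes it by a null tensor, so Lemma 2.2 gives $d_\omega\le\frac12\|\theta_0+\theta_1\|_w$. For fixed $t$, the functions $\theta_0$ and $\theta_1$ are transforms of functions on opposite half-lines, and are thus orthogonal. Hence $d_\omega^2\le\pi\int t^2w\,dt$. By (18), $c_\omega\le\frac29\int t^2(1+t^2)\omega(t)\,dt$, which for $\omega_a$ is the stated bound. ∎

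Because Theorem 1.1 concerns the whole process, one coupling serves all tuning parameters $a\ge a_0$, including those chosen from the data.

**Corollary 4.2.** *For every $a_0>0$ there are couplings such that*
$$
\mathbb E\sup_{a\ge a_0}\Big|T_{n,a}^{1/2}-\Big(\int|Z|^2\omega_a\,dt\Big)^{1/2}\Big|^2\le\big(c_{\omega_{a_0}}+o(1)\big)\frac{\log n}n .
$$

*Proof.* The processes $Z_n$ and $Z$ do not depend on the weight. Take an optimal coupling for $\omega_{a_0}$, and use $\omega_a\le\omega_{a_0}$ and the triangle inequality. ∎

## 5 Conclusion and open questions

The null limit theorem for the logistic Stein process holds at the exact rate $\sqrt{\log n/n}$, and the constant in $W_2$ is given by (2). Estimating the parameters changes the Gaussian limit but not the first-order distance from it.

Three questions remain. We have found the order of $W_1$ and $d_{BL}$, but not their constants. Our lower bounds concern the process, and the law of the single functional $T_n$ may converge faster. Finally, it would be of interest to know the rate for weights that violate (W).

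## A Mean square representation of estimators

Write $\Delta=(\widehat\mu_n,\widehat\sigma_n-1)$.

### A.1 Maximum-likelihood and moment estimators

The influence functions, given in Appendix A of Allison et al. (2021), are
$$
\psi^{ML}(x)=\Big(3\tanh\frac x2,\ \frac9{\pi^2+3}\Big(x\tanh\frac x2-1\Big)\Big),\qquad\psi^{ME}(x)=\Big(x,\ \frac{3x^2}{2\pi^2}-\frac12\Big).
$$
Both have the tail behaviour required in (E). In both cases the estimator is, almost surely for $n\ge2$, the only zero of
$$
\Lambda_n(\mu,\sigma)=\frac1n\sum_{j=1}^n\psi\Big(\frac{X_j-\mu}\sigma\Big).
$$
For maximum likelihood, uniqueness follows from the strict concavity of the log-likelihood in $(\mu/\sigma,1/\sigma)$. Moreover, $\mathbb E\Lambda_n'(0,1)=-\mathrm{Id}$. Within distance $1/2$ of $(0,1)$, the second derivatives of $\Lambda_n$ are at most $C(1+P_nx^2)$.

For a small fixed $\eta>0$, let $E_n$ be the event
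$$
P_nx^2\le4,\qquad|\Lambda_n'(0,1)+\mathrm{Id}|\le1/4,\qquad|P_n\psi|\le\eta/2 .
$$
Since $Px^2=\pi^2/3<4$, fourth moment bounds give $\mathbb P(E_n^c)=O(n^{-2})$. On $E_n$, the map $\vartheta\mapsto\vartheta+\Lambda_n(\vartheta)$ is a $\frac12$-contraction of the closed ball of radius $\eta$ around $(0,1)$ into itself. Its fixed point is the estimator. Thus $|\Delta|\le2|P_n\psi|$ and
$$
|\Delta-P_n\psi|\le|\Lambda_n'(0,1)+\mathrm{Id}|\,|\Delta|+C|\Delta|^2 .
$$
On $E_n$ the right side is $O(1/n)$ in $L^2$, which proves (E).

### A.2 Linearisation of the process

We prove (3) under (W) and (E). By Markov's inequality we may shrink $E_n$, keeping $\mathbb P(E_n^c)=O(n^{-2})$, so that on it
$$
|\Delta-P_n\psi|\le1/4,\qquad|P_n\psi|\le1/4,\qquad P_nx^2\le4 .
$$
Then $\mathbb E\,1_{E_n}|\Delta|^4=O(n^{-2})$. On $E_n$, Taylor's formula gives
$$
\|Z_n-\alpha_n(\Psi)\|\le C\sqrt n\,\big(|\Delta-P_n\psi|+|\Delta|^2\big)+|\Delta|\,\big(\|\alpha_n(\Phi')\|+\|\alpha_n(x\Phi')\|\big),
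$$
which is $O(n^{-1/2})$ in $L^2$ by the Cauchy–Schwarz inequality. On $E_n^c$ we use $\|Z_n\|\le C\sqrt n$ and $\|\alpha_n(\Psi)\|_4=O(1)$, which gives the same order. ∎
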